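# Rational Learning in Networks of Unknown Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian agents receive finitely many conditionally independent signals with finite, full support, and repeatedly tell their neighbors their beliefs about the state. They know their local networks and share a prior over the rest, including the number of agents, whose variance is finite. States are equally likely ex ante. For every such prior, the consensus errs with probability within a logarithmic factor of the error under pooled signals. For almost every distribution of the network's size, it ranks the states exactly as the pooled posterior does. Whether it equals that posterior depends on the network's topology. Take a generic prior with full support and a common informative signal distribution, and suppose the agents' labels happen to be distinct. Then learning is exact for all signals if and only if no larger network covers the true one while preserving local networks. Under these priors, with or without labels, exact learning is an undecidable property of the network.

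**JEL:** D83, D85

**Keywords:** Bayesian learning, local networks, population uncertainty, information aggregation.

## 1 Introduction

A worker hears from two friends that a local employer is about to close. The friends do not know each other. They may be relaying the experience of a hundred people, or of three people whose stories have gone around in a circle. Even a worker who reasons perfectly must guess how many people stand behind what she hears.

Li and Tan (2016, 2020) study agents who know only their local networks and treat news from outside as independent. These agents learn correctly in social quilts, which are trees of cliques. Elsewhere they may oscillate forever, or grow nearly certain of a state that the pooled signals reject. Li and Tan describe what a fully rational agent would do instead: form a belief about the number of agents, then about their links, and update both as reports arrive. They leave updating about the network to future work. This leaves open which errors come from the behavioral rule and which come from ignorance of the network itself.

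I study the fully rational agents. The states, signals and reports are those of Li and Tan's non-partitional model. The agents have a common prior over finite connected networks of different sizes, and they report only their posterior over the state. Let $p$ be their long-run consensus and $q$ the posterior given all signals.

The first result holds for every prior under which the size has finite variance. It is the identity

$$\mathbb E\,D(p\,\|\,q)=\mathbb E\,H(q)-\mathbb E\,H(p),$$

where $H$ is entropy and $D$ is relative entropy. Averaged over networks, any failure to aggregate information must therefore appear as excess confidence. The identity also limits the damage. If pooled signals lead to a mistake with probability $\varepsilon$, the consensus does so with probability $O(\varepsilon\log(1/\varepsilon))$.

The second result finds the form of the consensus. Fix any distribution over networks of each size. For almost every distribution of the size, the consensus in a network of $n$ agents is a mixture of normalized powers $q^{m/n}$. It is as if the agents had learned the exact average of everyone's evidence and were unsure only of the number $m$ by which to multiply it. So in every possible network, and for every realization of the signals, they rank the states as $q$ does.

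The third result asks when $p=q$. Suppose the prior is generic and gives positive probability to every network, and that agents share an informative signal distribution. Agents recognize their neighbors by labels, but cannot rule out that a stranger has the same label. If the true labels are distinct, learning is exact for all signals if and only if the network has no *proper cover*. This is a larger network that maps onto it and preserves every local network. When a proper cover exists, learning is inexact whenever $q$ differs from the prior.

This separates the two obstacles that Li and Tan identify. Whatever the labels, rational agents learn exactly in every network without simple circles, including the diamond with a link. Simple circles remain an obstacle as long as none lies inside a local network. The fourth result shows that no computable condition can play the role of social quilts in general: under these priors, exact learning is undecidable.

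The last three results use genericity and exact reports. I do not determine what happens at the exceptional priors beyond the first result. If agents also report their beliefs about the size, the second result holds for every prior (Section 5.3).

The literature on agreement begins with Aumann (1976) and Geanakoplos and Polemarchakis (1982). Parikh and Krasucki (1990) and Mueller-Frank (2013) extend it to networks. The closest result to mine is that of Mossel, Sly and Tamuz (2011): in a fixed population with conditionally independent signals, agreement on beliefs implies $p=q$. Related results appear in DeMarzo and Skiadas (1999), Ostrovsky (2012), Deshpande, Mossel and Sohn (2022), and Kong and Schoenebeck (2023). I borrow from Mossel, Sly and Tamuz the idea of summing over the agents' log-likelihoods. Their argument needs no knowledge of the links, but its conclusion fails when the population is uncertain. Lobel and Sadler (2015) allow network uncertainty among agents who each act once. The use of generic parameters to make a statistic revealing goes back to Radner (1979).

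Covers have been used to prove impossibility in distributed computing since Angluin (1980). Hendrickx, Olshevsky and Tsitsiklis (2011) show that anonymous protocols can compute only functions of input frequencies. Chalopin, Godard and Naudin (2015) use the covers considered here to study a robot that explores a graph. Those papers design protocols, whereas Bayes' rule dictates every message here. The undecidability result rests on Bridson and Wilton (2015).

Section 2 presents the model and Section 3 its main properties. Section 4 characterizes the learning outcomes. Section 5 gives extensions and Section 6 concludes. The Appendix contains the proofs.

## 2 Model

The state $\theta$ is uniform on a finite set $S$. An *environment* consists of a finite connected undirected network, a numbering of each agent's neighbors, and a type for each agent. Her type is what she knows at the start. It includes her information structure and her *local network*: herself, her numbered neighbors, and the links among them. It may include anything else, such as names.

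The environment is drawn independently of $\theta$ from a commonly known prior with countable support. Its number of agents, $n$, is its *size*. I assume $\mathbb E[n^2]<\infty$.

In each period $t<T$, agent $i$ receives a signal $x^i_t$ from a finite set. Its distribution depends on her type, the period and the state. Signals are independent across agents and periods given the environment and the state. Every possible signal has probability bounded away from zero, uniformly over types and states. Write $\phi^i(x^i\mid s)$ for the likelihood of all her signals.

A *world* $\omega$ is an environment in the support of the prior together with a profile of signals. There are countably many worlds, and each has positive probability in every state. The *pooled posterior* in world $\omega$ is

$$q(s)=\Pr(\theta=s\mid\omega)\ \propto\ \prod_i\phi^i(x^i\mid s).$$

### 2.1 Rational learning

In each period $t\ge1$, agent $i$ reports her posterior $p^i_t$ over the state to her neighbors. Her history $h^i_t$ consists of her type, her earlier signals, and the earlier reports of each numbered neighbor. She may not know which agent in the network she is. After history $h$, her posterior is therefore

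$$p^i_t(s)\ \propto\ \sum_\omega \Pr(\omega,s)\,\#\{j: h^j_t(\omega)=h\}. \tag{1}$$

Call a pair $(\omega,i)$ a *position*, and the set of positions with a given history a *cell*. As $t$ grows, the cell of a position shrinks to a *limit cell*, defined by the entire history $h^i$. Positions have finite total weight and each has positive weight. Hence $p^i_t$ converges to the posterior $p^i$ of the limit cell. Following Li and Tan, the learning outcome is *Bayesian* if $p^i=q$ for all $i$.

**Example 1.** *There are two states, and each agent receives one binary signal that is correct with probability $2/3$. The network is a circle of four agents with probability $5/9$, and a circle of five otherwise. Agents have no names and number their neighbors at random. All realized signals favor state 1.*

The first reports tell an agent her neighbors' signals. The second reports tell her the signals two steps away. She then knows that every signal favors state 1. All agents in both circles have this history, so later reports add nothing. Since $4\cdot\frac59=5\cdot\frac49$, her final odds are

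$$\frac{(2/3)^4+(2/3)^5}{(1/3)^4+(1/3)^5}=20.$$

The pooled odds are 16 in the smaller circle and 32 in the larger one. $\diamond$

### 2.2 Remarks on the model

**Population uncertainty.** Rule (1) is the usual way to update when the set of players is random (Myerson 1998; Milchtaich 2004). Each agent weights an environment by its prior probability times its size, and places herself in it uniformly. If types include distinct names, (1) is ordinary conditioning.

**Generic priors.** Divide the environments into countably many *classes*, where all environments in class $k$ have the same size $n_k$. Fix any distribution within each class, and give class $k$ probability proportional to a weight $z_k>0$. A statement holds *for almost all weights* if it holds with probability one whenever the $z_k$ are drawn independently from atomless distributions on intervals $(0,c_k]$ with $\sum_k c_kn_k^2<\infty$. The agents know the weights.

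The leading case has one class for each size. Then only the distribution of the size is generic, and the distribution of the links given the size is arbitrary.

## 3 Main properties

Summing (1) over limit cells gives

$$\mathbb E\sum_i\big(\mathbf 1\{\theta=s\}-p^i(s)\big)\,g(h^i)=0 \tag{2}$$

for every function $g$ of the history with $\mathbb E\sum_i|g(h^i)|<\infty$. The first consequence is familiar.

**Lemma 1.** *In every world, all agents have the same limit belief $p$.*

Let $H(p)=-\sum_sp(s)\log p(s)$ and $D(p\|q)=\sum_sp(s)\log\frac{p(s)}{q(s)}$. Let $\varepsilon^*=\mathbb E[1-\max_sq(s)]$ be the error probability of an observer who sees every signal.

**Theorem 1.** *For every prior,*

$$\mathbb E\,D(p\|q)=\mathbb E\,H(q)-\mathbb E\,H(p).$$

*A most likely state under $p$ is wrong with probability at most $|S|\,\varepsilon^*\log(e|S|/\varepsilon^*)$.*

If the size is known, (2) gives $p=\mathbb E[q\mid p]$. Then $\mathbb EH(p)\ge\mathbb EH(q)$, and the identity forces $p=q$. This recovers the theorem of Mossel, Sly and Tamuz. If the size is unknown, each agent rightly gives large networks more weight than the prior does. Her beliefs are calibrated from her own viewpoint, yet the average network is more confident than its evidence warrants.

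The next lemma is the main step toward the remaining results.

**Lemma 2.** *For almost all weights, the following holds. Let $C$ be the set of worlds with a given consensus $p$. Then $q$ is constant on the worlds of $C$ within each class. Moreover, at least one of the following is true.*

*(i) $q=p$ throughout $C$.*

*(ii) All agents in the worlds of $C$ have the same limit belief about the class and the state jointly. For every bounded $g$, the expectation of $\frac1n\sum_ig(h^i)$ given $C$, class $k$ and state $s$ is the same for all $s$ and all classes $k$ that meet $C$.*

Intuitively, an agent's report either does not depend on the weights, or it reveals her belief about the class. In the first case, her uncertainty about the class is harmless. In the second, agreement about the state forces agreement about the class. Two classes can then both remain possible only if every history is equally frequent in them. Otherwise an agent with that history would disagree with the others.

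## 4 Bayesian learning outcomes

### 4.1 The ranking of the states

For $a>0$, let $q^{[a]}$ be the distribution proportional to $q(s)^a$.

**Theorem 2.** *For almost all weights, in every world,*

$$p=\sum_m w_m\,q^{[m/n]}, \tag{3}$$

*where $n$ is the true size and $w$ is a probability distribution over the sizes of worlds with the same consensus. In particular, $p(s)>p(s')$ if and only if $q(s)>q(s')$.*

The theorem does not require the true network to be likely or the signals to be typical. For an agent who wants to guess the state, ignorance of the network has no long-run cost. In Li and Tan's cube (their Example 5), early misleading signals overwhelm any number of later correct ones. For almost all weights, this cannot happen to the rational consensus.

### 4.2 Bayesian learning and covers

I now let the agents regard every network as possible. Each agent carries a *label* from a nonempty countable set, and a local network includes its members' labels. Labels may repeat. A one-element label set describes anonymous agents.

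**Assumption F.** *Every finite connected labeled network, up to isomorphism, is a class. Neighbors are numbered uniformly at random, and an agent's type is her numbered, labeled local network. All agents have the same information structure, and it is not the same in all states.*

A *cover* of $G$ is a finite connected network $\widetilde G$ with a map onto $G$ that carries each agent's labeled local network isomorphically onto that of her image. Every agent of $G$ then has the same number $r$ of preimages. The cover is *proper* if $r\ge2$. For instance, a circle of eight covers a circle of four. A circle of six does not cover a triangle, because an agent in a triangle sees that her neighbors are linked.

As in Li and Tan, a *simple circle* is a circle of at least four agents with no other links among them.

**Theorem 3.** *Under Assumption F, for almost all weights, the following hold for every network $G$.*

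*(1) If $G$ has a proper cover, the outcome is not Bayesian for any signal profile whose pooled posterior is nonuniform.*

*(2) If $G$ has distinct labels and no proper cover, the outcome is Bayesian for every signal profile.*

*(3) Let the labels be arbitrary. If $G$ has no simple circle, the outcome is Bayesian for every signal profile. If $G$ has a simple circle but no local network contains one, then $G$ has a proper cover.*

Parts (1) and (2) classify all networks with distinct labels. The agents can never exclude a cover in which each of them has doubles with the same signals. Part (2) says that this is the only doubt that can distort their consensus.

Part (3) classifies, for any labels, the networks with no simple circle inside a local network. These include all networks with Li and Tan's global connection symmetry. Among those, social quilts are again exactly the networks with correct learning. The diamond with a link, where their agents oscillate, causes rational agents no error.

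### 4.3 When Bayesian learning cannot be recognized

The *clique complex* of $G$ has a simplex for each clique. Covers of $G$ correspond to finite connected covering spaces of this complex (see Chalopin, Godard and Naudin 2015, Section 3.2). So $G$ has a proper cover if and only if the fundamental group of its clique complex has a proper subgroup of finite index. Bridson and Wilton (2015) prove that no algorithm decides whether a finitely presented group has such a subgroup.

**Theorem 4.** *Under Assumption F, for any label set and almost all weights, no algorithm decides whether the outcome in a given network is Bayesian for every signal profile.*

This holds already with anonymous agents, two states and one binary signal each.

## 5 Extensions

### 5.1 A grain of doubt

Li and Tan suggest agents who are almost sure that their local network is the whole network. Under Assumption F, such beliefs arise from the common prior with weights $z_k\eta^{n_k}$ for small $\eta$.

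**Proposition 1.** *Fix a sequence of values $\eta\in(0,1]$ tending to zero. For almost all $z$, in every world, the consensus under the weights $z_k\eta^{n_k}$ converges along this sequence to $q^{[m/n]}$ for some positive integer $m\le n$.*

In this limit, doubting agents never overstate the evidence. They explain what they hear with the smallest network that fits. Li and Tan's agents, who have no doubt, count a signal infinitely often on a simple circle.

### 5.2 Rich signals

A cover requires coincidences among signals. Li and Tan's Section 5.3 asks whether agents can learn when coincidences are rare, and shows that a natural rule of thumb fails. Rational agents nearly succeed.

**Proposition 2.** *Let each agent receive one signal from a common distribution $\phi$, with $\phi(x\mid s)\le\delta$ for all $x$ and $s$. Suppose that, for some pair of states, the numbers $\log\frac{\phi(x\mid s)}{\phi(x\mid s')}$ are linearly independent over the rationals. For almost all weights,*

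$$\mathbb E\big[n\,\|p-q\|_{TV}\big]\le2\delta\,\mathbb E[n(n-1)].$$

The independence condition holds for almost every $\phi$ with at least two signals. The bound does not require the signals to be precise.

### 5.3 Talking about the size

In Theorem 2, genericity serves only to let beliefs about the size show through reports about the state.

**Proposition 3.** *If agents report their joint posterior over the state and the size, then (3) holds for every prior.*

## 6 Conclusion

For generic size distributions, rational agents who do not know their network always agree on the right ranking of the states. They can still misjudge the strength of the evidence. When all networks are possible and labels are distinct, covers determine whether they do.

Three questions remain. One is whether an exceptional prior can produce a wrong ranking. Another is whether continuous signals give exact learning for every prior. The last is how fast rational agents learn when signals never stop and the size is unknown.

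## A Appendix: Proofs

**Proof of Lemma 1.** An agent's entire history determines her neighbors' limit beliefs. Apply (2) with $g(h^i)=\sum_{j\sim i}(p^i(s)-p^j(s))$, where $j\sim i$ means that $j$ is a neighbor of $i$. This is integrable because $\mathbb E[n^2]<\infty$. The two terms belonging to a link $ij$ add up to $-(p^i(s)-p^j(s))^2$. Every world has positive probability, so neighbors agree in every world. The network is connected, so all agents agree. ∎

**Proof of Theorem 1.** Let $\Lambda(s)=\sum_i\log\phi^i(x^i\mid s)$. Apply (2) with the bounded function $g(h^i)=\log\phi^i(x^i\mid s)$ to get

$$\mathbb E\big[(\mathbf 1\{\theta=s\}-p(s))\Lambda(s)\big]=0.$$

Both $p$ and $\Lambda$ are functions of the world, so $\mathbf 1\{\theta=s\}$ can be replaced by $q(s)$. Sum over $s$. Since $\Lambda(s)-\log q(s)$ does not depend on $s$, and $p$ and $q$ both sum to one,

$$\mathbb E\Big[-\sum_sp(s)\log q(s)\Big]=\mathbb EH(q). \tag{4}$$

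The left side equals $\mathbb E[D(p\|q)+H(p)]$, which proves the identity.

Let $\hat s$ maximize $p$, so that $p(\hat s)\ge1/|S|$. By (4),

$$\Pr(\hat s\ne\theta)=\mathbb E[1-q(\hat s)]\le\mathbb E[-\log q(\hat s)]\le|S|\,\mathbb EH(q).$$

Fano's inequality gives $\mathbb EH(q)\le\varepsilon^*\log(e/\varepsilon^*)+\varepsilon^*\log|S|$. ∎

**Proof of Lemma 2.** For a nonempty set $A$ of positions, define

$$M_{ks}(A)=\sum_{(\omega,i)\in A}\Pr(\omega\mid k,s)\le n_k,\qquad F^A_s(z)=\sum_kz_kM_{ks}(A).$$

The matrix $M(A)$ does not depend on $z$. Its entry $M_{ks}(A)$ is positive exactly when $A$ meets class $k$. By (1), the posterior of a cell $A$ is proportional to $(F^A_s(z))_s$.

*Step 1: The cells do not depend on the weights.* Call $A$ and $B$ *alike* if, for all $s,s'$, every coefficient of the quadratic form

$$F^A_sF^B_{s'}-F^A_{s'}F^B_s \tag{5}$$

is zero. This is an equivalence relation, since the linear forms are nonzero. Sets that are alike have the same posterior for all weights.

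If $A$ and $B$ are not alike, some monomial $z_kz_l$ has a nonzero coefficient in one of the forms (5). Given the other weights, that form is a nonzero polynomial in at most two independent atomless variables. It therefore vanishes with probability zero.

Define partitions $\Pi_t$ of the positions without reference to $z$. Two positions share a set of $\Pi_1$ if they have the same type and initial signal. They share a set of $\Pi_{t+1}$ if three conditions hold:

- they share a set of $\Pi_t$;
- they have the same period-$t$ signal, if there is one;
- their equally numbered neighbors lie in sets of $\Pi_t$ that are alike.

Let $\Pi_\infty$ be the common refinement of these partitions.

There are countably many positions, so the partitions $\Pi_t$, $t\le\infty$, contain countably many sets in total. For almost all weights, any two of these sets have the same posterior if and only if they are alike. Fix such weights. By induction on $t$, the actual cells in period $t$ are the sets of $\Pi_t$. Hence the limit cells are the sets of $\Pi_\infty$.

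*Step 2: Two cases.* Let $\mathcal A$ be the family of limit cells with posterior $p$. They are all alike. By Lemma 1, their union is the set of all positions in the worlds of $C$. Thus, for bounded $g$,

$$\sum_{A\in\mathcal A}M_{ks}(A)\,g(A)=\sum_{\omega\in C}\Pr(\omega\mid k,s)\sum_ig(h^i). \tag{6}$$

Fix a reference state, denoted $0$.

In *Case I*, there are $A,B\in\mathcal A$ such that $F^A_0$ and $F^B_0$ are not proportional. Regard all forms as functions of finitely supported real sequences. By (5), the product $F^A_sF^B_0$ vanishes on the kernel of $F^A_0$. The factor $F^B_0$ does not vanish identically there, so $F^A_s$ does. Hence $F^A_s=r_sF^A_0$ for a constant $r_s$. By (5) again, the same relation holds for every cell in $\mathcal A$, and $p(s)\propto r_s$.

In *Case II*, the forms $F^A_0$, $A\in\mathcal A$, are all proportional. By (5), so are the whole matrices: $M(A)=\gamma_AM^*$ for a fixed matrix $M^*$ and constants $\gamma_A>0$.

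In either case, for each class $k$ that meets $C$ there are numbers $r_{ks}>0$ such that

$$M_{ks}(A)=r_{ks}M_{k0}(A)\quad\text{for all }A\in\mathcal A. \tag{7}$$

*Step 3: The pooled posterior is constant within a class.* This step is the argument of Mossel, Sly and Tamuz, applied to one class. Fix $k$ and $s$. Let

$$\ell^i=\log\frac{\phi^i(x^i\mid s)}{\phi^i(x^i\mid0)},\qquad L=\sum_i\ell^i=\log\frac{q(s)}{q(0)}.$$

Take $g(h^i)=\ell^i-(\log r_{ks})/n_k$. Write (6) for state $s$, and subtract $r_{ks}$ times (6) for state $0$. Using (7) and $\Pr(\omega\mid k,s)=e^{L}\Pr(\omega\mid k,0)$ gives

$$\sum_{\omega\in C}\Pr(\omega\mid k,0)\,(e^{L}-r_{ks})(L-\log r_{ks})=0.$$

Every term is nonnegative. Therefore

$$q(s)/q(0)=r_{ks}\quad\text{in every world of }C\text{ in class }k. \tag{8}$$

*Step 4: Conclusion.* In Case I, $r_{ks}=r_s$, so (8) gives (i). In Case II, every cell in $\mathcal A$ has a posterior over $(k,s)$ proportional to $z_kM^*_{ks}$. Divide (6) by the same equation for $g=1$:

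$$\mathbb E\Big[\frac1n\sum_ig(h^i)\ \Big|\ C,k,s\Big]=\frac{\sum_A\gamma_Ag(A)}{\sum_A\gamma_A}.$$

The right side depends on neither $k$ nor $s$. This gives (ii). ∎

**Proof of Theorem 2.** Under (i) of Lemma 2, let $w$ put all its mass on $n$.

Under (ii), take $g(h^i)=\ell^i$. The average $\frac1n\sum_i\ell^i=\frac1n\log\frac{q(s)}{q(0)}$ is constant on each class within $C$. By (ii), the constant is the same for all classes. So if the true world has size $n$ and pooled posterior $q$, every world of $C$ with size $m$ has pooled posterior $q^{[m/n]}$.

An agent's belief is her expectation of the pooled posterior over her limit cell, and all worlds in that cell belong to $C$. This gives (3), with $w$ her posterior over the size. Each $q^{[a]}$ orders the states as $q$ does, including ties, and hence so does the mixture. ∎

Say that two networks have the *same frequencies* if each labeled local network, with its center marked and up to isomorphism, belongs to the same fraction of agents in both.

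**Lemma 3.** *Under Assumption F, for almost all weights, the following holds. If every connected network with the same frequencies as $G$ has the same size as $G$, then the outcome in $G$ is Bayesian for every signal profile.*

**Proof.** Under (i) of Lemma 2 there is nothing to prove. Under (ii), let $g$ be the indicator of a given local network. Each class is a single network, so all networks that occur in $C$ have the same frequencies as $G$. They therefore have the same size, and (3) gives $p=q$. ∎

**Proof of Theorem 3.** *Part (1).* Let $\widetilde G$ be an $r$-fold cover with $r\ge2$. Take a world $\omega$ on $G$ with nonuniform $q$. Give each agent of $\widetilde G$ the signals and the numbering of her image. This defines a world with pooled posterior $q^{[r]}$. By induction on time, each agent in it has the same history as her image.

So the limit cell $A$ of any agent in $\omega$ meets the class $\widetilde G$. By (7) and (8), $M_{\widetilde Gs}(A)$ is proportional to $q(s)^r$. Choose states with $q(s)\ne q(s')$. The equality $p=q$ requires

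$$q(s')F^A_s(z)-q(s)F^A_{s'}(z)=0.$$

The coefficient of $z_{\widetilde G}$ in this linear form is nonzero. There are countably many such forms, and their coefficients do not depend on $z$. For almost all weights, none of the nonzero ones vanishes.

*Part (2).* Let $G'$ be connected, with the same frequencies as $G$. Send each agent of $G'$ to the agent of $G$ with the same label. Her local network is isomorphic to one in $G$. Because labels in $G$ are distinct, the isomorphism must agree with this map. So $G'$ covers $G$, and by assumption it has the same size. Lemma 3 applies.

*Part (3), first claim.* Call a graph *chordal* if it has no simple circle, and *locally chordal* if none of its local networks has one. For a graph $J$, let $c(J)$ be its number of components. Let

$$\chi(J)=\sum_\sigma(-1)^{|\sigma|-1}=\sum_i\sum_{\sigma\ni i}\frac{(-1)^{|\sigma|-1}}{|\sigma|},$$

where $\sigma$ ranges over nonempty cliques. The second expression is the Gauss–Bonnet formula of Knill (2011). It shows that the frequencies determine $\chi$ divided by the size.

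I claim that $\chi(J)\le c(J)$ if $J$ is locally chordal, with equality if $J$ is chordal. Use induction on the number of agents, starting from the empty graph. Remove an agent $v$, and let $J_v$ be the graph on her neighbors, which is chordal. Let $b\le c(J_v)$ be the number of components of $J-v$ that meet $J_v$. By the induction hypothesis for $J_v$,

$$\chi(J)=\chi(J-v)+1-c(J_v),\qquad c(J)=c(J-v)+1-b.$$

The inequality follows from the hypothesis for $J-v$. If $b<c(J_v)$, take a shortest path in $J-v$ that joins two different components of $J_v$. Together with $v$, it forms a simple circle. So $b=c(J_v)$ when $J$ is chordal, and equality follows.

Now let $G$ be chordal with size $n$, so that $\chi(G)=1$. Let $G'$ be connected, with size $n'$ and the same frequencies. Then $G'$ is locally chordal, and $\chi(G')=n'/n$. This is a positive integer that is at most one, so $n'=n$. Lemma 3 applies.

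*Part (3), second claim.* I assign signs $\pm1$ to the links so that every triangle has product $+1$ and some circle has product $-1$. Start with a simple circle, and make exactly one of its links negative. Add the other agents one at a time.

When $v$ is added, her earlier neighbors form a chordal graph. Every circle in that graph splits along chords into triangles, so it has product $+1$. Hence there are signs $\tau(u)$ on these neighbors such that each link $uu'$ among them has sign $\tau(u)\tau(u')$. Give the link $vu$ the sign $\tau(u)$. All new triangles have product $+1$.

Let $\widetilde G$ have agents $(u,a)$ with $a=\pm1$, each labeled as $u$. Link $(u,a)$ to $(u',a')$ when $uu'$ is a link with sign $aa'$. The negative circle makes $\widetilde G$ connected. The condition on triangles makes the projection preserve local networks. So $\widetilde G$ is a proper cover. ∎

**Proof of Theorem 4.** From a finite presentation of a group $\Gamma$, construct a finite connected two-dimensional simplicial complex with fundamental group $\Gamma$. After barycentric subdivision, it is the clique complex of a graph with no clique of four. Attach a new triangle to each link that lies in none. Call the resulting graph $K$.

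The *thickness* of a link is the number of common neighbors of its ends. It can be read from either end's local network. For each link of $K$, add agents linked only to its two ends, so that the links of $K$ have distinct thicknesses, all at least two. Give everyone the same label, and call the network $G$. Its clique complex still has fundamental group $\Gamma$.

If $\Gamma$ has a proper subgroup of finite index, then $G$ has a proper cover. Some signal profile has a nonuniform pooled posterior, so learning fails by Theorem 3(1).

Suppose $\Gamma$ has no such subgroup. Let $G'$ be connected, with the same frequencies as $G$. I show that it has the same size.

Call a link *thin* if its thickness is one, and *thick* otherwise. Call an agent *core* if she has a thick link. In $G$, the core is $K$. The following facts hold in $G$, and they pass to $G'$ because they depend only on the frequencies.

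- A non-core agent has exactly two neighbors, and they are linked.
- Two neighbors joined to a core agent by thin links are not linked.
- Exactly half of all ends of thin links are at core agents.

If two non-core agents of $G'$ were linked, their common neighbor would be non-core by the second fact. Then $G'$ would be a triangle, which has no core. So every thin link has a core end, and by the third fact it has exactly one. Hence the links among core agents are exactly the thick links. By the first fact, the core $K'$ of $G'$ is connected.

For each agent $a$ of $K'$, choose an agent $f(a)$ of $K$ and an isomorphism between their local networks in $G'$ and $G$ that sends $a$ to $f(a)$. It matches each thick link at $a$ with the unique link of $K$ of the same thickness.

Let $f(a)=v$, and let the thick link $ab$ match $vu$. Then $f(b)\in\{v,u\}$. Suppose that $f(b)=v$.

1. Choose a triangle $vux$ of $K$, and let $ad$ match $vx$. Then $bd$ is a link between core agents, so it is thick.
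2. Seen from $b$, the link $bd$ matches some $vy$ with $y\ne u$. Since $a$ and $d$ are linked, so are $u$ and $y$.
3. Seen from $d$, the links $da$ and $db$ match distinct links $vx$ and $vy$ at $f(d)$. So $f(d)=v$. Since $a$ and $b$ are linked, so are $x$ and $y$.

Then $\{v,u,x,y\}$ is a clique of four, a contradiction. Thus $f(b)=u$.

It follows that $f$ agrees with the chosen isomorphisms on core neighbors, so $K'$ covers $K$. The cover cannot be proper, so $K'$ and $K$ have the same size. Core agents form the same fraction of $G'$ as of $G$, so these networks also have the same size. By Lemma 3, the outcome in $G$ is always Bayesian.

An algorithm for recognizing Bayesian learning would therefore decide whether $\Gamma$ has a proper subgroup of finite index. This contradicts Bridson and Wilton (2015). ∎

**Proof of Proposition 1.** For almost all $z$, Step 1 of Lemma 2 applies to every $\eta$ in the sequence. An agent's limit cell $A$ is then the same for all of them, and

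$$p(s)\propto\sum_kz_k\eta^{n_k}M_{ks}(A).$$

In Case I this equals $q$. In Case II, each nonzero row $M_{k\cdot}(A)$ is proportional to $q^{[n_k/n]}$, by (7), (8) and the proof of Theorem 2. Let $m\le n$ be the smallest size that meets $A$. Divide by $\eta^m$ and apply dominated convergence. ∎

**Proof of Proposition 2.** Only sets $C$ in case (ii) of Lemma 2 contribute. On such a set, the average log-likelihood ratio is constant, by the proof of Theorem 2. By rational independence, so is the fraction of agents with each signal. Let $m_0$ be the least common denominator of these fractions. Every size in $C$ is a multiple of $m_0$. So whenever $n\ne m_0$, every realized signal is held by at least two agents. Call this last event $R$.

All cells in $C$ have the same posterior over the size, so $w_m=\mathbb E[n\mathbf 1_C\mathbf 1\{n=m\}]/\mathbb E[n\mathbf 1_C]$. By (3), $\|p-q\|_{TV}\le1-w_n$. Therefore

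$$\mathbb E\big[n\mathbf 1_C\|p-q\|_{TV}\big]\le\mathbb E[n\mathbf 1_C]\Big(1-\sum_mw_m^2\Big)\le2\,\mathbb E[n\mathbf 1_C](1-w_{m_0})\le2\,\mathbb E[n\mathbf 1_C\mathbf 1_R].$$

Given the environment and the state, a fixed agent shares her signal with someone else with probability at most $(n-1)\delta$. This bounds the conditional probability of $R$. Summing over $C$ completes the proof. ∎

**Proof of Proposition 3.** Take one class for each size. Equation (2) and the proof of Lemma 1 apply to each event $\{\theta=s,\ n=m\}$. So in every world the agents agree on the joint posterior.

Let $C$ be the set of worlds with a given joint posterior, and let $\mathcal A$ be the corresponding limit cells. The joint posterior of a cell $A$ is proportional to $z_kM_{ks}(A)$. Hence the matrices $M(A)$, $A\in\mathcal A$, are proportional, which is Case II in the proof of Lemma 2. Equation (6), Steps 3 and 4, and the proof of Theorem 2 use no genericity, and they give (3). ∎
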